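# Inertia alone can accelerate the proximal point method for maximal monotone operators to the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inertial proximal method of Alvarez and Attouch with a fixed resolvent,

$$x^{k+1}=J^A_\lambda\big(x^k+\alpha_k(x^k-x^{k-1})\big),\qquad x^1=x^0 .$$

For every prescribed $N$ we construct coefficients $\alpha_k$, independent of the problem, such that

$$|x^N-J^A_\lambda(x^N)|\le \frac CN\,\mathrm{dist}\big(x^0,A^{-1}(0)\big)$$

for every maximal monotone operator $A$ on a Hilbert space that has a zero. This order is optimal, whereas the standard proximal method has order $N^{-1/2}$. No anchor, correction term or change of $\lambda$ is used. The coefficients are negative: they oscillate around $-1$ within any prescribed distance $\varepsilon>0$, and $C$ depends only on $\varepsilon$. In contrast, coefficients that are all nonnegative, or all in $[-1,0]$, cannot improve on $N^{-1/2}$, even if they are chosen adaptively. The acceleration extends to all averaged nonexpansive maps.

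**Key words:** Hilbert space, monotone operator, inertial proximal iteration, negative momentum, acceleration, optimal rate.

## 1 Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $H$, with resolvents $J^A_\lambda=(I+\lambda A)^{-1}$, and let $S$ be the solution set of

$$(\mathcal P)\qquad 0\in A(x).$$

Alvarez and Attouch [3] discretized the heavy ball with friction and arrived at the iteration

$$\text{(Inertial-Prox)}\qquad x^{k+1}=J^A_{\lambda_k}\big(x^k+\alpha_k(x^k-x^{k-1})\big).$$

They proved its weak convergence when $S\ne\emptyset$ and $\inf\lambda_k>0$, for instance for nondecreasing $\alpha_k\in[0,\alpha]$ with $\alpha<1/3$. They mentioned acceleration as a motivation, and they left the choice of the parameters as an open problem. We ask whether some choice of the coefficients $\alpha_k$ makes this iteration faster than the standard proximal method on the class of all maximal monotone operators.

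We keep $\lambda_k\equiv\lambda$ and measure progress by the residual $|x-J^A_\lambda(x)|$. Fixing $\lambda$ isolates the effect of inertia, since increasing $\lambda_k$ speeds up the proximal method by itself. It is also the relevant setting for methods such as Douglas–Rachford splitting, which give access to just one resolvent of the underlying operator.

Without inertia, the worst-case residual after $N$ steps is of exact order $N^{-1/2}$ (see [8, 11]). The general estimates that we know for extrapolated iterations, such as those of [12, 18], have the same order. The best order for any deterministic method that evaluates a fixed resolvent is $N^{-1}$, as shown by Park and Ryu [20]; see also [13]. It is attained by Halpern's iteration [17, 21], by Kim's accelerated proximal method [15] and by the fast Krasnosel'skii–Mann method of Boţ and Nguyen [7]. All of these change the algorithm, by storing an anchor point or by adding a correction built from earlier residuals. The fast methods of Attouch and Peypouquet [5] and Attouch and Cabot [4] combine inertia with variable relaxation and growing proximal parameters.

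We show that the algorithm need not be changed. Given $N$ and $\varepsilon>0$, there are coefficients $\alpha_k\in[-1-\varepsilon,-1+\varepsilon]$, chosen without knowledge of the problem, for which (Inertial-Prox) with $x^1=x^0$ satisfies

$$|x^N-J^A_\lambda(x^N)|\le \frac{C_\varepsilon}{N}\,|x^0-J^A_{N\lambda}(x^0)|$$

(cf. Theorem 2.1). Thus $N$ inertial steps with parameter $\lambda$ achieve, up to a constant, the residual guaranteed by one proximal step with parameter $N\lambda$. If $S\neq\emptyset$, the right-hand side is at most $C_\varepsilon\,\mathrm{dist}(x^0,S)/N$. In that case a single infinite sequence of coefficients gives this order for the best iterate, together with weak convergence (Theorem 2.2).

The unusual range of the coefficients has a reason. If they are all nonnegative, or all in $[-1,0]$, then on a rotation of the plane the method is never faster than the one without inertia (Proposition 2.1). For coefficients restricted to $[-\bar\alpha,0]$, the optimal order therefore jumps from $N^{-1/2}$ to $N^{-1}$ as soon as $\bar\alpha$ exceeds $1$. The constant given by our proof is very large, and we make no claim of practical superiority over [15, 17].

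The following heuristic, which is not used in the proofs, explains the construction. When $\alpha_k\equiv-1$, the even and odd iterates are two independent proximal sequences. A small perturbation of period six couples their midpoint $c$ and their half-difference $e$. If $A$ is linear and small, and $e$ is damped by a factor $1-\beta$ in each period, then

$$c^+\approx c-aAc-\mu Ae,\qquad e\approx-\frac b\beta Ac,$$

with positive constants $a,b,\mu$. The resulting term $(\mu b/\beta)A^2c$ damps rotations, as a proximal step of size proportional to $1/\beta$ would. The effect is akin to the diffusion produced by switching between two velocities in the telegraph process [14]. For nonlinear $A$ the difficulty is that some coefficients lie below $-1$, so the corresponding extrapolations are not convex combinations. We choose the six coefficients so that a Fejér-type inequality survives, and we then increase $\beta$ from order $1/N$ to a fixed constant in successive phases.

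Several earlier ideas are related to ours. Altschuler and Parrilo [2] accelerate gradient descent by its stepsizes alone. Negative momentum [10] and negative stepsizes [22] are known to help gradient methods in smooth games. Passing through a geometric sequence of scales is familiar from recursive regularization [1]. Lemma 2.2 is in the spirit of Kobayashi's comparison estimate [16]. Lemma 2.3 uses the averaging and Brøndsted–Rockafellar arguments from the theory of enlargements [9], in forms that we prove directly.

## 2 Rate of convergence

### 2.1 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and norm of $H$, and $\operatorname{gph}A$ for the graph of $A$. We use the following standard facts [6]. Resolvents of maximal monotone operators are exactly the firmly nonexpansive maps defined on all of $H$. The graph of such an operator is sequentially closed for the weak $\times$ strong topology.

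It costs nothing to allow a fixed relaxation parameter $\omega\in\,]0,2[$. We set $T:=(1-\omega)I+\omega J^A_\lambda$ and study

$$x^{k+1}=T\big(x^k+\alpha_k(x^k-x^{k-1})\big),\qquad k=1,2,\dots \tag{1}$$

The case $\omega=1$ is (Inertial-Prox), and every averaged nonexpansive map $T:H\to H$ has this form.

In the lemmas and in the proofs of the theorems we replace $A$ by $\omega\lambda A$, keeping the same map $T$. With $\sigma:=1-1/\omega<1/2$, we then have

$$x=T(y),\quad g=y-x\quad\Longrightarrow\quad g\in A(x+\sigma g). \tag{2}$$

If $(z,w)\in\operatorname{gph}A$, nonexpansiveness of the resolvent gives $|z-T(z)|\le|w|$. Hence

$$|x-T(x)|\le |w|+2|x-z|\qquad\text{for all }x\in H. \tag{3}$$

We group the steps of (1) in blocks of six. For $\eta,\beta\in[0,1/10]$, put

$$(p_1,\dots,p_6):=\Big(-\frac1{1-\eta},\ \frac1{1-\eta},\ -1,\ \frac1{1+\eta},\ -\frac1{1+\eta},\ 1\Big),$$

$$s_{-1}:=p_5,\qquad s_0:=p_6,\qquad s_j:=(1-\beta)p_j\quad(1\le j\le6).$$

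A *$\beta$-block* consists of six steps of (1) with the successive coefficients

$$\frac{s_j-s_{j-1}}{s_{j-1}-s_{j-2}},\qquad j=1,\dots,6. \tag{4}$$

Let $x_{-1},x_0$ be the two iterates that precede a block, and let $x_1,\dots,x_6$ be the ones it produces. The *state* $(c,e)\in H\times H$ before the block is defined by

$$x_{-1}=c+p_5e,\qquad x_0=c+p_6e.$$

The state $(c^+,e^+)$ after the block is defined in the same way from $x_5,x_6$.

For $0\le j\le6$, let $s\mapsto c_{[j]}+se_{[j]}$ be the affine map that takes the values $x_{j-1}$ and $x_j$ at $s_{j-1}$ and $s_j$. By (4), step $j$ applies $T$ to the point $c_{[j-1]}+s_je_{[j-1]}$. Let $g_j$ be this point minus $x_j$, and put $u_j:=x_j+\sigma g_j$. Then $(u_j,g_j)\in\operatorname{gph}A$ by (2), and

$$c_{[j]}=c_{[j-1]}-a_jg_j,\qquad e_{[j]}=e_{[j-1]}-b_jg_j,$$

where

$$a_j:=\frac{-s_{j-1}}{s_j-s_{j-1}},\qquad b_j:=\frac1{s_j-s_{j-1}}.$$

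All sums over $j$ below run from $1$ to $6$. With $G^2:=\sum_j|g_j|^2$, we obtain

$$c^+=c-\sum_ja_jg_j,\qquad e^+=(1-\beta)\Big(e-\sum_jb_jg_j\Big),\qquad u_j=c+s_je+O(G). \tag{5}$$

Set

$$a:=\sum_ja_j,\qquad b:=\sum_jb_j,\qquad \mu:=\sum_ja_js_j=\sum_j\frac{1}{1/s_j-1/s_{j-1}}.$$

When $\beta=0$,

$$b=2\,\frac{1+\eta}{2+\eta}-2\,\frac{1-\eta}{2-\eta}-\eta=\frac{\eta^3}{4-\eta^2},\qquad
\mu=\frac{\eta}{1-\eta^2}-\frac{4\eta}{4-\eta^2}=\frac{3\eta^3}{(1-\eta^2)(4-\eta^2)}.$$

Consequently,

$$b=\kappa+O(\beta),\qquad \mu=R\kappa+O(\beta),\qquad\text{where}\quad \kappa:=\frac{\eta^3}{4-\eta^2},\quad R:=\frac3{1-\eta^2}. \tag{6}$$

The points $p_j$ were chosen so that $\kappa>0$ for $\eta>0$, while $R$ has a limit strictly larger than $1$ as $\eta\to0$.

The energy of a state relative to $z\in H$ is

$$V(z):=\tfrac12|c-z|^2+\tfrac R2|e|^2 .$$

This expression does not depend on $\beta$. We write $V^+$ for the energy of $(c^+,e^+)$.

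From now on $\varepsilon>0$ is fixed. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $\omega$ and $\varepsilon$.

**Lemma 2.1** *There exist $\eta,\beta_0\in\,]0,1/10]$ and $\nu>0$, depending only on $\omega$ and $\varepsilon$, such that the following holds for $0<\beta\le\beta_0$. The coefficients (4) lie in $[-1-\varepsilon,-1+\varepsilon]$, and*

$$a_j\ge 2/5,\qquad |b_j|\le3/5,\qquad b\ge\kappa/2 . \tag{7}$$

*Moreover, for each execution of a $\beta$-block there is a number $D\ge G^2$ such that*

$$|\langle g_i-g_j,e\rangle|\le CD\qquad(1\le i,j\le 6), \tag{8}$$

*and, for every $z\in H$,*

$$V^+(z)-V(z)+R\beta(1-C\beta)|e|^2+2\nu D\le-\sum_ja_j\langle g_j,u_j-z\rangle. \tag{9}$$

**Proof.** The constants in this proof are uniform in $\eta,\beta\in[0,1/10]$. Put $\pi_j:=\langle g_j,e\rangle$. For $i$ even and $j$ odd we have $s_i-s_j\ge1$, so monotonicity and (5) give

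$$0\le W_{ij}:=\frac{\langle g_i-g_j,u_i-u_j\rangle}{s_i-s_j}=\pi_i-\pi_j+O(G^2).$$

Let $W:=W_{21}+W_{43}+W_{65}$ and $D:=W+G^2$. For any matching of the three even indices with the three odd ones, the corresponding $W_{ij}$ sum to $W+O(G^2)$. Since they are nonnegative, each is at most $CD$. This proves (8) for indices of opposite parity, and the triangle inequality gives the other cases.

Expand the squares at each step and substitute $c_{[j]}=u_j-s_je_{[j]}-\sigma g_j$. This yields

$$\tfrac12|c_{[6]}-z|^2+\tfrac R2|e_{[6]}|^2-V(z)=-\sum_ja_j\langle g_j,u_j-z\rangle-Q, \tag{10}$$

where

$$Q:=\sum_j\Big[(Rb_j-a_js_j)\langle g_j,e_{[j]}\rangle+\Big(\frac{a_j^2+Rb_j^2}2-\sigma a_j\Big)|g_j|^2\Big].$$

As an algebraic expression in $e,g_1,\dots,g_6$,

$$Q-W=\sum_j\big(Rb_j-a_js_j-(-1)^j\big)\pi_j+\sum_{i,j}q_{ij}\langle g_i,g_j\rangle, \tag{11}$$

with real coefficients $q_{ij}$ that are continuous in $(\eta,\beta)$.

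Let us evaluate this expression at $\eta=\beta=0$, where $s_j=(-1)^j$, $a_j=1/2$, $b_j=(-1)^j/2$ and $R=3$. The first sum in (11) vanishes. For $j$ odd, put $d:=g_{j+1}-g_j$. Since $e_{[j]}=e_{[j+1]}+g_{j+1}/2$, steps $j$ and $j+1$ contribute to $Q$ the am$$\langle d,e_{[j+1]}\rangle-\tfrac12\langle g_j,g_{j+1}\rangle+\tfrac{1-\sigma}2\big(|g_j|^2+|g_{j+1}|^2\big),$$

while $W_{j+1,j}=\langle d,e_{[j+1]}\rangle+\frac\sigma2|d|^2$. The difference of these two quantities is

$$\tfrac{1-2\sigma}4\big(|d|^2+|g_j|^2+|g_{j+1}|^2\big).$$

By continuity, the second sum in (11) is therefore at least $\big(\frac{1-2\sigma}4-o(1)\big)G^2$ as $(\eta,\beta)\to(0,0)$.

The coefficients of the first sum in (11) tend to zero, and by (6) they add up to $Rb-\mu=O(\beta)$. Replace every $\pi_j$ by $\pi_1$ and use (8). This shows that the first sum is at least $-o(1)D-C\beta G|e|$.

Take $4\nu:=\min\{1,(1-2\sigma)/4\}$. For all sufficiently small $\eta$ and $\beta$ we get

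$$Q\ge3\nu D-C\beta G|e|.$$

Also $c^+=c_{[6]}$, and

$$|e^+|^2=(1-\beta)^2|e_{[6]}|^2\le|e_{[6]}|^2-2\beta|e|^2+C\beta^2|e|^2+C\beta G|e|.$$

Inserting these bounds in (10) and using $C\beta G|e|\le\nu G^2+C\beta^2|e|^2$ gives (9).

At $\eta=\beta=0$ all the coefficients (4) equal $-1$. The remaining assertions follow from continuity and (6), by fixing first a small $\eta>0$ and then a small $\beta_0$. $\square$

We keep this value of $\eta$. We decrease $\beta_0$, if necessary, so that the factors $1-C\beta$ in (9) and in (13) below are at least $1/2$.

### 2.2 Estimates along a sequence of equal blocks

In this subsection the same $\beta$-block, with $0<\beta\le\beta_0$, is repeated indefinitely, and $\tau:=1/\beta$. A subscript $t=0,1,\dots$ refers to the state after $t$ blocks and to the quantities of the block that starts from it.

Put $\xi_t:=\sum_ja_j(u_{t,j}-c_t)=\mu e_t+O(G_t)$. By (9) and monotonicity, every $(z,w)\in\operatorname{gph}A$ satisfies

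$$V_{t+1}(z)-V_t(z)+R\beta(1-C\beta)|e_t|^2+2\nu D_t\le\langle w,\,a(z-c_t)-\xi_t\rangle. \tag{12}$$

We measure the quality of a state at the scale $r>0$ by

$$\Psi_r:=\inf_{(z,w)\in\operatorname{gph}A}\Big\{|w|^2+\frac{2V(z)}{r^2}\Big\},$$

and we write $\Psi_r(t)$ for its value at $(c_t,e_t)$. For large $r$ this quantity is bounded in terms of the distance to $S$, and for bounded $r$ it controls the residual. Our aim is to halve $r$ at a cost proportional to $r$, while increasing $\Psi$ by only a factor close to $1$.

**Lemma 2.2** *Let $(z_0,w_0)\in\operatorname{gph}A$ with $|w_0|\le\rho$, and let $z_{t+1}:=J^A_a(z_t)$. Then $|z_{t+1}-z_t|\le a\rho$ and*

$$V_{t+1}(z_{t+1})-V_t(z_t)+\frac{R\beta}2(1-C\beta)|e_t|^2+\nu D_t\le\frac{R\kappa^2}{2\beta}(1+C\beta)\rho^2. \tag{13}$$

*Consequently, for $0<r'\le r$ and $t\ge0$,*

$$\Psi_r(t)\le\big(1+C\tau t/r^2\big)\Psi_{r'}(0). \tag{14}$$

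**Proof.** Put $w_{t+1}:=(z_t-z_{t+1})/a\in A(z_{t+1})$. Monotonicity gives $\langle w_{t+1}-w_t,w_{t+1}\rangle\le0$, so $|w_t|\le\rho$ for all $t$.

Apply (12) to $(z_{t+1},w_{t+1})$. By convexity of $V_t$,

$$V_t(z_{t+1})+a\langle w_{t+1},z_{t+1}-c_t\rangle\le V_t(z_t).$$

By (6) and Young's inequality,

$$\rho|\xi_t|\le\frac{R\beta}2|e_t|^2+\frac{R\kappa^2}{2\beta}\rho^2+C\beta^2|e_t|^2+C\rho^2+\nu G_t^2 .$$

Together these give (13).

Summing (13) with $\rho=|w_0|$, we find $V_t(z_t)\le V_0(z_0)+C\tau t|w_0|^2$. Using $(z_t,w_t)$ in the definition of $\Psi_r(t)$ gives (14). $\square$

The next lemma is the main estimate. It is essential that its leading constant is exactly $1$.

**Lemma 2.3** *Let $n$ be an integer and suppose that $\tau\le r'\le r\le\sqrt{\tau n}$. Then*

$$\frac1n\sum_{t=0}^{n-1}\Psi_{r'}(t)\le(1+C\delta)\,\Psi_r(0),\qquad\text{where}\quad\delta:=\frac{r^2}{\tau n}+\frac1\tau+\Big(\frac\tau{r'}\Big)^{1/3}.$$

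**Proof.** Note that $\tau\le n$ and $\delta\le3$. Multiplying the scalar product by a positive constant does not change the iteration. It is therefore enough to assume $\Psi_r(0)<1$ and to bound the left-hand side by $1+C\delta$. For a sequence $h$ we write $\|h\|^2:=\frac1n\sum_{t<n}|h_t|^2$.

*Step 1: a priori bounds.* Choose $(z_0,w_0)\in\operatorname{gph}A$ with $|w_0|\le1$ and $2V_0(z_0)\le r^2$. Summing (13) gives

$$|c_t-z_t|^2+|e_t|^2+\sum_{i<t}\big(\beta|e_i|^2+D_i\big)\le C\tau(n+t)\qquad(t\ge0). \tag{15}$$

Summing it from $0$ to $n$ and keeping the precise constants gives

$$\frac1n\sum_{t=0}^n|e_t|^2\le\kappa^2\tau^2(1+C\delta). \tag{16}$$

Let $\ell:=\tau^{1/3}(r')^{2/3}$, so that $\tau\le\ell\le\sqrt{\tau n}\le n$. We average over the future with geometric weights:

$$\bar h_t:=\sum_{d\ge0}\phi_d\,h_{t+d},\qquad \phi_d:=\frac{\ell^d}{(\ell+1)^{d+1}}.$$

These weights have sum $1$, mean $\ell$ and second moment at most $3\ell^2$, and

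$$\bar h_{t+1}-\bar h_t=(\bar h_t-h_t)/\ell .$$

All the series below converge, because their terms grow at most polynomially by (15). Define

$$v_t:=\bar c_{t+1}-\bar c_t,\qquad y_t:=\bar c_t+\bar\xi_t/a,\qquad Y_t:=y_t-c_t,\qquad \zeta_t:=\frac{\bar\xi_t-\xi_t}{a\ell}.$$

Then

$$Y_t=\ell v_t+\bar\xi_t/a,\qquad y_{t+1}-y_t=v_t+\zeta_t. \tag{17}$$

Jensen's inequality gives $\|\bar h\|^2\le\frac1n\sum_d\phi_d\sum_{i<n+d}|h_i|^2$. Moreover $v$ is the average of the increments $c_{t+1}-c_t=O(G_t)$. Hence (15) implies

$$\|\xi\|+\|\bar\xi\|+\ell\|\zeta\|\le C\tau,\qquad \|\zeta\|\le C,\qquad\|v\|^2\le C\tau. \tag{18}$$

The averaged energy can be written as

$$\bar V_t(z)=\tfrac12|\bar c_t-z|^2+U_t,\qquad U_t:=\tfrac12\sum_d\phi_d\big(|c_{t+d}-\bar c_t|^2+R|e_{t+d}|^2\big).$$

For $t\le n$, (15) and $|z_{t+d}-z_t|\le ad$ give

$$|c_{t+d}-c_t|^2+|e_{t+d}|^2+|\xi_{t+d}|^2\le C\big(\tau(n+d)+d^2\big).$$

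Averaging in $d$ and using $\ell^2\le\tau n$, we obtain

$$U_t+|Y_t|^2+|e_t|^2\le C\tau n\qquad(0\le t\le n). \tag{19}$$

*Step 2: an approximate point of the graph.* Drop the two nonnegative terms on the left of (12) and average. Since

$$\tfrac12|\bar c_{t+1}-z|^2-\tfrac12|\bar c_t-z|^2\ge\langle v_t,\bar c_t-z\rangle,$$

we get

$$\langle aw+v_t,\,z-y_t\rangle\ge-E_t\qquad\text{for all }(z,w)\in\operatorname{gph}A, \tag{20}$$

where $E_t:=U_t-U_{t+1}+\langle v_t,\bar\xi_t\rangle/a$.

For real sequences, write $h_t\simeq h_t'$ if

$$\Big|\frac1n\sum_{t<n}(h_t-h'_t)\Big|\le C\tau(1+\|v\|).$$

The following sequences are $\simeq0$:

- terms of size $O(D_t+|v_t|^2+|\zeta_t|^2)$, by (15) and (18);
- products $\langle h_t,h'_t\rangle$ with $\|h\|\le C\tau$ and $\|h'\|\le C(1+\|v\|)$;
- differences $F_{t+1}-F_t$ with $|F_0|+|F_n|\le C\tau n$.

In particular, $E_t\simeq0$.

*Step 3: the bound $\|v\|\le a(1+C\delta)$.* For each $j$, (5) and (8) give

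$$(1-\beta)^{-2}|e_{t+1}|^2-|e_t|^2=-2b\langle g_{t,j},e_t\rangle+O(D_t).$$

The left-hand side equals $|e_{t+1}|^2-|e_t|^2+O(\beta|e_{t+1}|^2)$, so it is $\simeq0$ by (16) and (19). As $b\ge\kappa/2$, it follows that

$$\langle g_{t,j},e_t\rangle\simeq0. \tag{21}$$

Next, $c_{t+1}-c_t=v_t+\zeta_t-(Y_{t+1}-Y_t)$ by (17). Therefore

$$\langle c_{t+1}-c_t,Y_t\rangle=\langle v_t+\zeta_t,Y_t\rangle+\tfrac12\big(|Y_t|^2-|Y_{t+1}|^2\big)+\tfrac12|Y_{t+1}-Y_t|^2 .$$

The first term is $\simeq\ell|v_t|^2$ by (17) and (18). The second is $\simeq0$ by (19), and the third is $O(D_t+|v_t|^2+|\zeta_t|^2)$. Thus

$$-\sum_ja_j\langle g_{t,j},Y_t\rangle\simeq\ell|v_t|^2. \tag{22}$$

Similarly,

$$\langle e_{t+1}-e_t,Y_t\rangle=\langle e_{t+1},Y_{t+1}\rangle-\langle e_t,Y_t\rangle-\langle e_{t+1},v_t+\zeta_t\rangle+\langle e_{t+1},c_{t+1}-c_t\rangle .$$

The last term equals $-(1-\beta)\sum_ja_j\langle g_{t,j},e_t\rangle+O(D_t)$. By (16), (19) and (21), the whole expression is $\simeq0$. Since

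$$-\sum_jb_jg_{t,j}=e_{t+1}-e_t+\frac\beta{1-\beta}e_{t+1},$$

we deduce that

$$-\sum_jb_j\langle g_{t,j},Y_t\rangle\simeq\frac{\beta\ell}{1-\beta}\langle e_{t+1},v_t\rangle. \tag{23}$$

Now apply (20) to $(z,w)=(u_{t,j},g_{t,j})$. We have $u_{t,j}-y_t=s_je_t+O(G_t)-Y_t$, so (17) and (21) show that

$$\langle ag_{t,j}+v_t,\,u_{t,j}-y_t\rangle\simeq-a\langle g_{t,j},Y_t\rangle-\ell|v_t|^2 .$$

Multiply by $a_j+b_j/2$, which is positive by (7), and sum over $j$. The resulting left-hand side is at least $-(a+b/2)E_t$. By (22) and (23), the right-hand side is

$$\simeq\ a\ell|v_t|^2+\frac{a\beta\ell}{2(1-\beta)}\langle e_{t+1},v_t\rangle-\Big(a+\frac b2\Big)\ell|v_t|^2 .$$

The terms $a\ell|v_t|^2$ cancel. Take the mean over $t<n$ and use (16) and the Cauchy–Schwarz inequality:

$$b\|v\|^2\le a\kappa(1+C\delta)\|v\|+C\frac\tau\ell(1+\|v\|).$$

Here $b=\kappa+O(\beta)$, $\tau/\ell=(\tau/r')^{2/3}\le\delta$ and $a\ge1$. It follows that

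$$\|v\|\le a(1+C\delta). \tag{24}$$

*Step 4: return to the graph.* By maximality, for each $t$ there is $(z,w)\in\operatorname{gph}A$ with $z+\ell aw=y_t-\ell v_t$. Put $h_t:=|aw+v_t|$. Then $|z-y_t|=\ell h_t$, and (20) gives $\ell h_t^2\le E_t$. Since $E_t\simeq0$ and $\|v\|\le C$,

$$\|h\|\le C\sqrt{\tau/\ell}\le C\delta .$$

Using this point of the graph in the definition of $\Psi_{r'}(t)$, together with $R\le4$, we find

$$\Psi_{r'}(t)^{1/2}\le\frac{|v_t|+h_t}a+\frac{\ell|v_t|+|\bar\xi_t|+\ell h_t+2|e_t|}{r'} .$$

Finally, $\tau/r'\le\ell/r'\le\delta$. By (16), (18) and (24), the norm $\|\cdot\|$ of the right-hand side is at most $1+C\delta$. Squaring completes the proof. $\square$

A bound on a mean does not tell us at which time to stop. The following maximum principle removes this difficulty. Fix an integer $M_0\ge2$ with $M_0^{-3}\le\beta_0$.

**Lemma 2.4** *Let $M\ge M_0$ and $r\ge M^{14}$ be integers. Take $\beta=M^{11}/r$ and $n=M^{12}r$. Then*

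$$\Psi_{r/2}(n)\le\exp(C/M)\,\Psi_r(0).$$

**Proof.** We have $\tau=r/M^{11}\ge M^3$, so $\beta\le\beta_0$. Put

$$r':=r/M^2,\qquad n':=M^{10}r,\qquad \psi_t:=\Psi_{r'}(t).$$

Then $\tau n=Mr^2$, $\tau n'=r^2/M$ and $(\tau/r')^{1/3}=M^{-3}$. Lemma 2.3 with the data $(r',r,n)$ gives

$$\min_{0\le t\le n}\psi_t\le(1+C/M)\Psi_r(0). \tag{25}$$

The same lemma with the data $(r',r',n')$, started from any time $t$, gives a constant $C_1>0$ such that

$$\frac1{n'}\sum_{d=0}^{n'-1}\psi_{t+d}\le(1+C_1M^{-3})\psi_t. \tag{26}$$

Let $\chi:=4C_1M^{-3}/n'$, and let $t^*$ be the largest minimizer of $\exp(-\chi t)\psi_t$ on $\{0,\dots,n\}$. If $t^*\le n-n'$, then $\psi_{t^*+d}>(1+\chi d)\psi_{t^*}$ for $1\le d<n'$. The mean in (26) at $t=t^*$ would then be strictly larger than $(1+\chi n'/4)\psi_{t^*}$, a contradiction.

Hence $n-t^*<n'$. By the choice of $t^*$,

$$\psi_{t^*}\le\exp(\chi n)\min_{0\le t\le n}\psi_t,\qquad \chi n=4C_1/M .$$

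Since $r'\le r/2$, inequality (14), started from $t^*$, gives

$$\Psi_{r/2}(n)\le(1+C\tau n'/r^2)\psi_{t^*}=(1+C/M)\psi_{t^*}.$$

Combining the last two displays with (25) proves the lemma. $\square$

### 2.3 Main result

For $m\ge0$, the *epoch of order $m$* is the following list of coefficients. For $i=m,m-1,\dots,1$, in this order, put

$$r_i:=2^iM_0^{14},\qquad M_i:=M_0\big\lfloor2^{\min\{i,\,m-i\}/14}\big\rfloor,$$

and perform $M_i^{12}r_i$ blocks with $\beta=M_i^{11}/r_i$. The epoch of order $0$ is empty. We also put $r_0:=M_0^{14}$.

**Theorem 2.1** *Let $\omega\in\,]0,2[$ and $\varepsilon>0$. There is a constant $C=C(\omega,\varepsilon)$ with the following property. For every $N\ge2$ there are coefficients*

$$\alpha_1,\dots,\alpha_{N-1}\in[-1-\varepsilon,-1+\varepsilon],$$

*depending only on $N,\omega,\varepsilon$, such that for every real Hilbert space $H$, every maximal monotone operator $A$, every $\lambda>0$ and all $x^0,x^1\in H$, the iteration (1) satisfies*

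$$|x^N-T(x^N)|\le C\inf_{(z,w)\in\operatorname{gph}A}\Big\{\lambda|w|+\frac{|x^0-z|+|x^1-z|}N\Big\}. \tag{27}$$

*In particular, if $x^1=x^0$ and $S\ne\emptyset$, then $|x^N-T(x^N)|\le 2C\,\mathrm{dist}(x^0,S)/N$.*

**Proof.** The number $L_m$ of blocks in the epoch of order $m\ge1$ satisfies

$$M_0^{26}2^m\le L_m\le M_0^{26}\sum_{i=1}^m2^i\,2^{6(m-i)/7}\le11\,M_0^{26}2^m. \tag{28}$$

Moreover $r_i\ge M_i^{14}$, and $\sum_{i=1}^m1/M_i$ is bounded independently of $m$. The definition of the state and of $\Psi$ does not involve $\beta$, so we may apply Lemma 2.4 to the successive phases. This gives

$$\Psi_{r_0}(\text{end of the epoch})\le C\,\Psi_{r_m}(\text{start of the epoch}).$$

Let $(c,e)$ be the final state, and let $x$ be $c$ or one of the last two iterates $c+p_5e$, $c+p_6e$. By (3),

$$|x-T(x)|+|e|\le C\,\Psi_{r_m}(\text{start of the epoch})^{1/2}. \tag{29}$$

This also holds for $m=0$, with $L_0=0$.

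Given $N$, take the largest $m\ge0$ such that $6L_m+1\le N$. By (28), $N\le Cr_m$. Use the epoch of order $m$, and complete the list with coefficients equal to $-1$. The additional steps read $x^{k+1}=T(x^{k-1})$. As $T$ is nonexpansive, they do not increase the larger of the residuals of the last two iterates.

The initial state satisfies $V(z)\le C(|x^0-z|^2+|x^1-z|^2)$ for every $z$. Hence (29) gives (27), once we undo the replacement of $A$ by $\omega\lambda A$. $\square$

The estimate in the introduction follows by taking $x^1=x^0$, $z=J^A_{N\lambda}(x^0)$ and $w=(x^0-z)/(N\lambda)$. It holds even when $S$ is empty.

Epochs can also be concatenated, which gives statements that do not require a prescribed horizon.

**Theorem 2.2** *Let $\omega\in\,]0,2[$ and $\varepsilon>0$. Assume that $S\ne\emptyset$, and put $d_0:=\inf_{z\in S}(|x^0-z|+|x^1-z|)$.*

(i) *If the epochs of orders $1,2,3,\dots$ are used one after another, then $x^k$ converges weakly to a point of $S$, and*

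$$\min_{k\le N}|x^k-T(x^k)|\le Cd_0/N\qquad\text{for all }N\ge1 .$$

(ii) *Suppose that $K\ge1$ and that $\mathrm{dist}(x,S)\le K|x-T(x)|$ for all $x\in H$. Then the periodic repetition of one epoch, whose order depends only on $K,\omega,\varepsilon$, gives*

$$\mathrm{dist}(x^k,S)\le Cd_0\exp\big(-k/(CK)\big)\qquad\text{for all }k\ge0 .$$

**Proof.** Let $t$ count all the blocks, and let $\beta_t$ be the parameter of block $t$. For $z\in S$, every term $\langle g_{t,j},u_{t,j}-z\rangle$ is nonnegative. By (9), $V_t(z)$ is nonincreasing and

$$\sum_t\Big(2\nu G_t^2+\sum_ja_j\langle g_{t,j},u_{t,j}-z\rangle\Big)\le V_0(z). \tag{30}$$

Also $2\nu G_t^2\le V_t(z)$, so the iterates of block $t$ lie within $CV_t(z)^{1/2}$ of $z$.

(i) At the start of the epoch of order $m$ we have $\Psi_{r_m}^{1/2}\le C2^{-m}d_0$. By (28), this epoch ends at an index comparable to $2^m$. The rate now follows from (29). For the bounded range of $N$ before the end of the first epoch, it follows from (3).

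The iterates are bounded, and $g_{t,j}\to0$ by (30). Hence all their weak cluster points belong to $S$. Let $z,z'$ be two of them. By (7) and (30), the numbers

$$\langle g_{t,j},z-z'\rangle=\langle g_{t,j},u_{t,j}-z'\rangle-\langle g_{t,j},u_{t,j}-z\rangle$$

are absolutely summable. By (5), $\langle c_t,z-z'\rangle$ converges, and

$$|\langle e_{t+1},z-z'\rangle|\le(1-\beta_t)|\langle e_t,z-z'\rangle|+\gamma_t$$

with $\sum_t\gamma_t<\infty$. Each phase contributes at least $1$ to $\sum_t\beta_t$, so this series diverges and $\langle e_t,z-z'\rangle\to0$. Thus $\langle x^k,z-z'\rangle$ converges. As in Opial's argument [19], passing to the limit along the two subsequences gives $|z-z'|^2=0$.

(ii) The quantity $\Delta_t:=\inf_{z\in S}V_t(z)^{1/2}$ is nonincreasing and is at most $C(\mathrm{dist}(c_t,S)+|e_t|)$. By (29) and the error bound, an epoch of order $m$ multiplies it by at most $CK2^{-m}$. Take the least $m\ge1$ for which this factor is at most $1/2$. The epoch then has at most $CK$ steps by (28), and the estimate follows. $\square$

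We finish with lower bounds. The second one is known for all deterministic methods [20], and we include a short proof for the present iteration.

**Proposition 2.1** *Consider (Inertial-Prox) with constant $\lambda$, $x^1=x^0$ and $N\ge2$.*

(i) *Let $H=\mathbb C$, viewed as a real space, and let $\lambda A(x)=\mathrm i\theta x$ with $\theta>0$. If $\alpha_1,\dots,\alpha_{N-1}$ are all nonnegative, or all in $[-1,0]$, then*

$$|x^N|\ge|(J^A_\lambda)^{N-1}(x^0)| .$$

*For $\theta=N^{-1/2}$, this implies $|x^N-J^A_\lambda(x^N)|\ge\mathrm{dist}(x^0,S)/\sqrt{3N}$.*

(ii) *There are a maximal monotone operator on $\mathbb R^N$ with $S=\{0\}$ and a point $x^0\neq0$ such that $|x^N-J^A_\lambda(x^N)|\ge\mathrm{dist}(x^0,S)/N$ for all real coefficients.*

*The operators do not depend on the coefficients, so both statements also cover adaptive rules.*

**Proof.** (i) With $s=1+\mathrm i\theta$ we have $x^k=s^{1-k}P_k(s)x^0$, where

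$$P_1=P_2=1,\qquad P_{k+1}(s)=(1+\alpha_k)P_k(s)-\alpha_ksP_{k-1}(s).$$

In particular, $P_k(1)=1$. By continuity we may assume that $\alpha_k>-1$ for all $k$.

Let $\Lambda:=\mathrm{diag}(1,1+\alpha_2,\dots,1+\alpha_{N-1})$. Let $B$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $|\alpha_2|^{1/2},\dots,|\alpha_{N-1}|^{1/2}$. The recurrence shows that

$$\det(\Lambda+\zeta B)=P_N(\pm\zeta^2),$$

where $\pm$ is the common sign of the coefficients. Since $\Lambda$ is positive definite, this determinant vanishes only for real $\zeta$. All the roots of $P_N$ are therefore real, and $|P_N(1+\mathrm i\theta)|\ge|P_N(1)|=1$.

This is the first assertion. The residual is then at least $\theta(1+\theta^2)^{-N/2}|x^0|$, which gives the second.

(ii) Let $f_1,\dots,f_N$ be the canonical basis. Define an orthogonal map by $Uf_i=f_{i+1}$ for $i<N$ and $Uf_N=-f_1$. The map $(I+U)/2$ is firmly nonexpansive, so it equals $J^A_\lambda$ for some maximal monotone $A$, and $S=\{0\}$.

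Take $x^0=f_1+\dots+f_N$, so that $x^0-J^A_\lambda(x^0)=f_1$. We have $x^N=P(U)x^0$ for a real polynomial $P$ with $\deg P\le N-1$ and $P(1)=1$. The residual $P(U)f_1$ has coordinates that sum to $1$. Its norm is therefore at least $N^{-1/2}=|x^0|/N$. $\square$

For $\theta=1/K$, the rotation in (i) satisfies an error bound with constant $\sqrt{1+K^2}$. On this example the coefficients covered by (i) need of the order of $K^2$ steps to halve the distance to the solution, whereas those of Theorem 2.2(ii) need $O(K)$.

Three questions remain open. Our last-iterate bound holds at a prescribed horizon or at the ends of the epochs, and we do not know whether one infinite sequence of coefficients can give it at every step. Proposition 2.1 does not cover coefficients of both signs in $[-1,1]$. Finally, it would be useful to find the best constant in Theorem 2.1, together with a simpler schedule that approaches it.
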